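# Three Satisficers Can Miss a Dominant Optimum, and It Is Hard to Tell When

Claude

*Autonomous unpublished manuscript*

We study the satisficing rule of Sarin and Yi in their limit, where trembles vanish first and satisficing levels then become persistent. We consider games in which every player has a strictly dominant action and the resulting profile is the unique best outcome for everyone. Two satisficers play this profile with limiting probability one. Three need not: on an open set of games they settle on dominated actions with nearly the worst payoffs. For rational parameters, deciding whether the limiting probability is one or zero is NP-hard. If valuations put enough weight on the current payoff, it is PSPACE-hard even with a bounded number of actions, and the limit may be approached only at adjustment rates doubly exponentially small in the length of the payoff table.

**Keywords:** Satisficing Behaviour, Common Interest, Dominated Action, Invariant Distribution, Computational Complexity

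**JEL Classification:** C63, C72, D83

## Ⅰ. Introduction

A satisficer changes her action only when it disappoints her. In a game, one player's experiment can disappoint several others, who then search at the same time. This lets satisficers reach outcomes that no one of them could reach alone, and it explains why the literature often finds them efficient. Examples are Pazgal (1997), Karandikar et al. (1998), Cho and Matsui (2005) and Chasparis et al. (2013).

Sarin and Yi (henceforth SY) distinguish a player's valuation of her current action from the level she finds satisfactory. Their Proposition 5 locates long run play in two-player games with a unilaterally competitive equilibrium. Their Proposition 7 shows that any number of players reach the Pareto optimal profiles under three conditions, all easily checked from the payoff table. We ask whether conditions of this kind could be widened until they identify exactly when satisficers succeed.

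We examine a class of games in which success should be easiest. Each player has a strictly dominant action, and the profile of these actions is the unique best outcome for all. With two players this profile is always selected. With three it can be played almost never, on an open set of games. Moreover, for rational parameters no polynomial-time test separates success from failure unless P = NP. When valuations weight the current payoff heavily enough, the problem is PSPACE-hard. The hardness comes from the valuations themselves: two players whose payoffs move in opposite directions hold a long record of a third player's choices.

Related negative results concern other dynamics. Dominated strategies survive under many evolutionary dynamics (Hofbauer and Sandholm, 2011). Sink equilibria are PSPACE-hard to recognise in succinctly described games with many players (Fabrikant and Papadimitriou, 2008). Replicator dynamics have undecidable reachability problems (Andrade et al., 2022) and noncomputable basin probabilities (Hirota, 2026). Our question concerns an invariant distribution, which does not depend on initial conditions, in a three-player game given by its full table. In finite-state models with known resistances, stochastically stable states are found by a spanning tree calculation that is polynomial in the number of states (Young, 1993).

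Section Ⅱ restates the model. Sections Ⅲ and Ⅳ treat two and three players, and Section Ⅴ concludes. Proofs are collected in the appendix.

## Ⅱ. The Model

A finite game with payoff functions $\pi_i$ is played repeatedly. Each player has at least two actions. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.

### 1. Satisficing Behaviour

Player $i$ has an action $a_i$, a valuation $v_i$ and a satisficing level $s_i$. The last two lie in the convex hull of her payoffs. Her *gap* is $g_i=(s_i-v_i)^+$, and she is *dissatisfied* if it is positive. From one period to the next:

- Her level becomes $s_i-\lambda g_i$.
- Independently of the others, she switches with probability $\min\{1-h,\theta g_i\}$ to a uniformly drawn other action.
- If $a'$ is the new profile, her valuation becomes $\pi_i(a')$ if she switched, and $(1-\rho)v_i+\rho\pi_i(a')$ if not.

Here $\lambda,\rho,h\in(0,1)$ and $\theta>0$. We rescale payoffs so that $\theta=1$, and put $r=1-\rho$ and $\beta=1/r$.

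A trajectory of this process is a *run*. Almost every run has finitely many switches (SY, Proposition 1). It therefore converges to a *rest state*, in which $s_i\le v_i=\pi_i(a)$ for all $i$.

### 2. Trembling Behaviour

In a *tremble*, a uniformly drawn player receives an action shock, a level shock, or both. The three cases have fixed probabilities, of which the first two are positive. An action shock redraws her action uniformly. A level shock replaces $s_i$ by $s_i+U(v_i-s_i)$, where $U$ has a fixed law with support $[0,1]$. We call a level shock alone, with $U\ge1/2$, a *lift*.

### 3. Long Run Distribution

Consider the chain on rest states whose step is one tremble followed by a complete run. As trembles become rare, the invariant distribution of satisficing behaviour converges to the invariant distribution $\mu_\lambda$ of this chain (SY, Proposition 2). We write $\mu_\lambda(a)$ for the probability of profile $a$. Like SY, we then let $\lambda\to0$ with all other parameters fixed.

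## Ⅲ. Two-Player Games

**Definition 1** A game is *harmonious* if each player has a strictly dominant action and the profile $a^*$ of these actions gives every player strictly more than any other profile.

Such a game satisfies the first two conditions of SY's Proposition 7, with $\{a^*\}$ as the Pareto optimal set. It may violate the third, which asks at every other profile for a chain of unilateral Pareto improvements to $a^*$ or a deviation that hurts everyone. With two players that condition is not needed.

**Proposition 1** In every harmonious two-player game, $\mu_\lambda(a^*)\to1$ as $\lambda\to0$.

A player who trembles to her dominant action is content to stay there, so her opponent has time to find hers.

## Ⅳ. Three-Player Games

### 1. Representation Games

Let $D$ be a finite set of real *digits* containing $0$, and let $N$ be a real number. A *representation of length $T$* is an identity $N=\sum_{t<T}d_t\beta^t$ with all $d_t\in D$. Let $T^*$ be the least length of a representation, with $T^*=\infty$ if there is none. This is a finite form of the target discounted-sum problem (Boker et al., 2015).

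**Definition 2** The pair $(D,N)$ is *admissible* if

- (A1) every finite sum $\sum_{t<T}d_t\beta^t$ at distance less than $1$ from $N$ equals $N$, and
- (A2) $(\beta-1)(N-4\beta)\ge -d$ for all $d\in D$.

In particular $N\ge4\beta$. Given an admissible pair and an integer $H\ge4/\rho+2$, put
$$J=|D|+4,\quad k=C_0\,(J\lceil\log_2H\rceil)^4,\quad K=k^2,\quad L=2^k,\quad E=1/K.$$
Here $C_0$ is a large integer depending only on $\rho$, $h$ and the law of trembles.

We define a game $\Gamma(D,N,H)$. Players 1 and 2 have actions $0$ and $1$. Player 3 has $K$ actions called *blanks*, which stand for the digit $0$. Her $J$ other actions are the nonzero digits and $o,\sigma,p_1,p_2,*$. Her action is denoted by $z$. Let $W=\delta(N-4\beta)$, with $\delta>0$ fixed below.

| $z$ | $x_z$ | $y_z$ |
|---|---|---|
| blank or $o$ | $0$ | $0$ |
| digit $d$ | $\delta d/(\beta-1)$ | $-\delta d/(\beta-1)$ |
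| $\sigma$ | $-\delta(N+1)$ | $\delta(N+3/\rho)$ |
| $p_1$ or $*$ | $-4$ | $4/\rho$ |
| $p_2$ | $4/\rho$ | $-4$ |

Table 1: Payoffs of Players 1 and 2 When Both Play 0

| $(a_1,a_2)$ | $\pi_1$ | $\pi_2$ |
|---|---|---|
| $(1,0)$ | $-2$ if $z=p_1$, else $x_z^++\delta$ | $W/\rho$ if $z=p_1$, else $W$ |
| $(0,1)$ | $E$ | $-2$ if $z=p_2$, else $y_z^++\delta$ |
| $(1,1)$ | $H$ if $z=*$, else $2E$ | $H$ if $z=*$, else $2E$ |

Table 2: Their Remaining Payoffs

Player 3 receives $-L$, except that
$$\pi_3(0,0,o)=0,\quad \pi_3(0,0,*)=1,\quad \pi_3(1,0,*)=\pi_3(0,1,*)=1-L,\quad \pi_3(1,1,*)=HL.$$
We take $\delta$ to be the largest power of $1/2$ for which $W/\rho$, and $|x_z|,|y_z|$ for $z=\sigma$ and all digits, are at most $r\rho E/4$.

The game is harmonious, with $a^*=(1,1,*)$. The profile $a^0=(0,0,o)$ consists of strictly dominated actions and pays everyone zero. A *variant* of $\Gamma$ raises payoffs at profiles other than $a^0$ by arbitrary amounts in $[0,\delta/2]$. Variants are also harmonious.

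**Proposition 2** Let $(D,N)$ be admissible.

(a) If $T^*<\infty$, then $\mu_\lambda(a^*)\to1$ in $\Gamma$ as $\lambda\to0$.

(b) If $r^{T^*}\le\lambda\le k^{-3}$, then $\mu_\lambda(a^0)\ge1-\exp(-1/(k^2\lambda))$ in $\Gamma$ and in all its variants. If $T^*=\infty$, the lower bound on $\lambda$ is void.

The proof has two parts. First, a run from $a^0$ can reach $a^*$ only if players 1 and 2 are dissatisfied at once. Their valuations normally have a nonnegative sum, which rules this out. The one exception arises when player 1 returns to $0$ as player 3 plays $\sigma$. The sum is then slightly negative, and both valuations can become negative only if player 3 goes on to spell out a representation of $N$.

Second, when this route is closed, moves between $a^0$ and $a^*$ take exponentially many trembles in $1/\lambda$. The constants $K$ and $L$ make the exponent larger for leaving $a^0$.

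### 2. Inefficiency

**Proposition 3** For every $\eta>0$ there is a nonempty open set of harmonious three-player games in which $\mu_\lambda(a^0)\to1$, where $a^0$ consists of strictly dominated actions and
$$\pi_i(a^0)\le\min\pi_i+\eta\,(\max\pi_i-\min\pi_i)\quad\text{for all }i.$$

So the third condition of SY's Proposition 7 cannot be replaced by dominance, and the failure is not caused by ties. By Proposition 1, three is the least number of players for which it occurs.

### 3. Intractability

In this subsection $\rho$ and $\theta$ are fixed rationals, and games are given as tables of rationals written in binary.

**Proposition 4** Consider harmonious three-player games in which $\lim_{\lambda\to0}\mu_\lambda(a^*)$ is promised to be $0$ or $1$.

(a) Deciding whether it is $1$ is NP-hard.

(b) There is an absolute constant $\rho_0<1$ such that, if $\rho\ge\rho_0$, the problem is PSPACE-hard, even when the number of actions is bounded by a constant.

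The next result needs no assumption from complexity theory.

**Proposition 5** If $\rho\ge\rho_0$, there are constants $c,\lambda_0>0$ and harmonious three-player games $G_n$, with a bounded number of actions and payoffs of $O(n)$ bits, with the following property. In each $G_n$, $\mu_\lambda(a^*)\to1$, but
$$\mu_\lambda(a^*)\le e^{-c/\lambda}\qquad\text{whenever } 2^{-2^n}\le\lambda\le\lambda_0 .$$

Until $\lambda$ is doubly exponentially small, play thus appears to converge rapidly to the wrong outcome.

## Ⅴ. Conclusion

Dominance and common interest together guarantee efficient play by two satisficers, but not by three. The sufficient conditions of SY may be widened. Unless P = NP, however, they cannot become a characterisation that is checkable in polynomial time, even for harmonious games.

The hard games use exact relations among payoffs, unlike the open set in Proposition 3. We have not minimised the number of actions or $\rho_0$, and we do not know whether PSPACE-hardness holds for every $\rho$.

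## Appendix

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\rho$, $h$ and the law of trembles, and may change from line to line. There are at most three players. We use three facts.

**(F1)** Each player keeps her action with probability at least $h$. So a profile can be held for $j$ periods with probability at least $h^{3j}$, and meanwhile valuations approach payoffs at rate $r$.

**(F2)** Suppose a player's gap is at most $x$, and during a stretch of time her payoffs are at least her level. Her gap $j$ periods later is then at most $r^jx$. Her level falls by at most $\lambda x/\rho$ in the stretch, and she keeps still throughout with probability at least $\prod_{j\ge0}(1-\min\{1-h,r^jx\})>0$.

**(F3)** In every period, a player's switching probability is at most $1/\lambda$ times the fall in her level.

The first lemma adapts the radius–coradius argument of Ellison (2000), with $\lambda$ in the role of the noise. Fix a profile $\bar a$ and decreasing functions $\psi_i$ of the levels. A state is *safe* if all $\psi_i\le1$. It is *central* if it is a rest state at $\bar a$ with all $\psi_i\le1/2$.

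**Lemma 1** Suppose the following.

(i) At a safe rest state at $\bar a$, a lift of player $i$ leaves $\psi_i\le1/2$.

(ii) After a tremble at such a state, let $\lambda Z$ be the largest rise of any $\psi_i$ until the run ends or first becomes unsafe. Then $\Pr(Z>x)\le2e^{-x/R}$, and a run that stays safe ends at $\bar a$.

(iii) From every rest state, a central state is reached within $m$ trembles with probability at least $q$.

Then, for every integer $t\ge1$,
$$1-\mu_\lambda(\bar a)\le(1-q)^{\lfloor t/m\rfloor}+Ct\,e^{-c/(R\lambda)}.$$

**Proof** Run the chain for $t$ trembles from $\mu_\lambda$. The first term bounds the probability of never reaching a central state.

Once one is reached, the chain stays at $\bar a$ until some $\psi_i$ exceeds $1$. Level shocks do not raise $\psi_i$. So, by (i), $\psi_i$ must rise by more than $1/2$ over consecutive runs with no lift of $i$.

Fix $i$ and the first of these runs, and let $j=\lceil1/(8R\lambda)\rceil$. The next $j$ trembles contain no lift of $i$ with probability at most $(1-c)^j$. Set $Z=0$ once safety is lost. By (ii), $\mathbb E\,e^{Z/(2R)}\le3$ conditionally on the past. Hence the next $j$ values of $Z$ sum to more than $1/(2\lambda)$ with probability at most $3^je^{-1/(4R\lambda)}$. Both bounds are at most $Ce^{-c/(R\lambda)}$. Sum over $i$ and the first run. ∎

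**Lemma 2** In a harmonious game, suppose that from every rest state a rest state at $a^*$ is reached within $m$ trembles with probability at least $q>0$, where $m,q$ are the same for all small $\lambda$. Then $\mu_\lambda(a^*)\to1$.

**Proof** Constants here may depend on the game. Let $\gamma$ be the least of the differences $\pi_i(a^*)-\pi_i(a)$ with $a\ne a^*$, and put $\psi_i=4(\pi_i(a^*)-s_i)/\gamma$. Condition (i) holds, and (iii) follows after boundedly many lifts.

Take a safe state with profile other than $a^*$. By (F1), hold the profile for a bounded time, until all valuations are within $\gamma/4$ of the payoffs. For small $\lambda$, every gap is then at least $\gamma/4$. With probability bounded below, play moves to $a^*$ in one step and, by (F2), stays there.

The number of periods spent safely away from $a^*$ therefore has a geometric tail. Each such period, and each stay at $a^*$, raises $\psi_i$ by $O(\lambda)$. Thus (ii) holds with $R$ independent of $\lambda$. Apply Lemma 1 with $t=\lceil1/\lambda\rceil$. ∎

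**Lemma 3** Take a rest state of a harmonious game. Suppose any player other than $i$ and $j$ plays her dominant action and has a level no greater than that action's least payoff. Then a rest state at $a^*$ is reached within two trembles with probability at least $c/(|A_i||A_j|)$, where $A_i,A_j$ are the action sets.

**Proof** Let $i$ tremble to her dominant action. Her payoff does not fall, so only $j$ can now move. Suppose $j$ is not already at her dominant action. If she switches, she picks it with probability at least $1/|A_j|$. If she never switches, a second tremble takes her there with probability at least $c/|A_j|$. In all cases everyone is satisfied on arrival at $a^*$. ∎

**Proof of Proposition 1** Combine Lemmas 2 and 3. ∎

**Proof of Proposition 2** There are six steps. All but Step 2 apply to variants as well.

*Step 1. From any rest state not at $a^0$, a rest state at $a^*$ is reached within three trembles with probability at least $c/K$.*

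If $z\ne*$, then $s_3<1-L$. Let player 3 tremble to $*$, where she is always satisfied, and apply Lemma 3 when the run has ended. At $(0,0,*)$ we have $s_1<-2$, and the same argument applies to player 1. From $(1,0,*)$ or $(0,1,*)$, one tremble suffices.

*Step 2. Proof of (a).*

By Step 1 and Lemma 2, it suffices to go from $a^0$ to $a^*$ with probability bounded below as $\lambda\to0$. We give a finite path on which every voluntary switch is made at a negative valuation. Boundedly many lifts first bring the levels as near zero as the path requires, and they fall by only $O(\lambda)$ along it. By (F1), its probability is then bounded below.

Player 1 trembles to $1$. Player 3 now has a negative valuation, as she will throughout. She plays $p_1$ until $v_1\le-1$, at which point $W\le v_2\le W/\rho$. She then plays a blank for $j$ periods, where $r\rho/N\le r^j<\rho/N$. Since $\delta N<r\rho$ and $W<\delta N$, we now have
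$$v_1\le\delta-r^j<0,\qquad W\le v_2<W+\delta.$$

Player 1 returns to $0$ while player 3 switches to $\sigma$. We have
$$rW+\rho y_\sigma=\delta(N-1),\tag{1}$$
so the new valuations satisfy $v_1=-\delta(N+1)$ and $v_2<\delta N$.

Player 3 next plays a representation $d_0,\dots,d_{T-1}$. Because $\rho\beta=\beta-1$, playing any digits with $S=\sum_{t<T}d_t\beta^t$ transforms the valuations by
$$(v_1,v_2)\mapsto r^T(v_1+\delta S,\ v_2-\delta S).\tag{2}$$
With $S=N$, both become negative. All three players then switch to $a^*$, where they are satisfied.

*Step 3. If $r^{T^*}\le\lambda$, no run that follows a tremble at $a^0$ reaches $(a_1,a_2)=(1,1)$.*

All levels are at most zero in such a run. We prove three statements by induction on time.

- (I) At $(0,0)$: $v_1+v_2\ge-2\delta$, and $v_2\ge0$ if player 1 is dissatisfied.
- (II) At $(1,0)$: $v_2\ge0$, and $v_2\ge W$ if player 1 is dissatisfied.
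- (III) At $(0,1)$: $v_1\ge\rho E/2$.

They imply that players 1 and 2 never switch together, and that neither leaves $0$ while the other plays $1$. The lower bounds on valuations below remain valid when payoffs are raised.

Just before $(1,0)$ is entered, $v_2\ge0$, by (I) or because the state is at rest. On entry $v_1$ is reset, so it can be negative only once $p_1$ has been played during this visit. From then on $v_2\ge W$. This proves (II).

Just before $(0,1)$ is entered, $v_2\le0$, so $v_1\ge-2\delta$. During the visit, $v_1\ge\rho E-2\delta\ge\rho E/2$. This proves (III).

For (I), note that $x_z+y_z\ge0$ for every $z$. Once $v_1+v_2\ge0$ during a visit to $(0,0)$, this persists for the visit and implies (I). It holds initially if player 3 was the one who trembled.

If the visit begins with player 2's return, then by (III) and the choice of $\delta$,
$$v_1+v_2\ge r\rho E/2+\rho x_z+y_z\ge0 .$$
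If it begins with player 1's return, then by (II),
$$v_1+v_2\ge x_z+rW+\rho y_z .$$
For a digit this bound is $r(x_z+W)$, which is nonnegative by (A2). By Table 1 it is also nonnegative for every other $z\ne\sigma$.

There remains a return of player 1 at $\sigma$. By (1), the visit begins with
$$-\delta(N+1)\le v_1\le-2\delta,\qquad v_2\ge\delta(N-1).$$
The actions $\sigma,p_1,p_2,*$ all have $\rho(x_z+y_z)\ge2\delta$, so any later period at one of them makes the sum nonnegative. Otherwise $T\ge0$ digits have been played, counting $o$ as $0$, and (2) gives
$$v_1\ge r^T\delta(S-N-1),\qquad v_2\ge r^T\delta(N-S-1),\qquad v_1+v_2\ge-2\delta r^T .$$

Suppose that $v_1<s_1$ and $v_2<0$. Then $|N-S|<1$, so $T\ge T^*\ge1$ by (A1). The first period of the visit has already lowered $s_1$ to at most $-2\delta\lambda$. Hence
$$v_1+v_2<-2\delta\lambda\le-2\delta r^T,$$
a contradiction. This proves (I).

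*Step 4. Under the assumptions of (b), conditions (i) and (ii) of Lemma 1 hold at $a^0$ with $R=CJ^2k$.*

Put
$$\psi_1=-2s_1,\qquad\psi_2=-2s_2,\qquad\psi_3=\frac{\log\big(L/(s_3+L)\big)}{\log(L/4)}.$$
Safety means $s_1,s_2\ge-1/2$ and $s_3\ge4-L$. A lift of player 3 gives $s_3\ge-L/2$, and (i) follows.

Charge each period away from $a^0$ an amount $k^{-2}$ if $z$ is a blank, and $k^{-1}$ otherwise. Let $Y$ be the total charge until the run ends or becomes unsafe.

For $i=1,2$, the gap in period $t$ is at most $v_{i,t}^-\le\sum_{u\le t}r^{t-u}\pi_{i,u}^-$. Their negative payoffs are at least $-4$ and occur only in periods charged $k^{-1}$. So $\psi_i$ rises by at most $C\lambda kY$.

For player 3, $\log(s_3+L)$ falls by at most $2\lambda g_3/(s_3+L)\le2\lambda$ in any period. In the $j$th period of a stay at $a^0$ we have $v_3\ge-Lr^j$, and the fall is at most $2\lambda r^j$. There are at most $k^2Y$ periods away from $a^0$, and $\log(L/4)\ge ck$. So $\psi_3$ also rises by at most $C\lambda kY$.

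We claim that from every safe state of the run away from $a^0$, play settles permanently at $a^0$, at a further charge of at most $C$, with probability at least $c/J^2$. Since $\lambda\le k^{-3}$, along such a path $s_1,s_2\ge-1$ and $s_3\ge3-L$. By Step 3, $(a_1,a_2)\ne(1,1)$, so $|v_1|,|v_2|\le C$ and $v_3\le2$.

First, player 3 reaches a blank with probability at least $c$, at a charge of at most $C$. If she is not at one already, there are three cases.

- If $z\notin\{o,*\}$, then $v_3\le1-L$. She switches with probability $1-h$, and at least half of her switches lead to blanks.
- If $z\in\{o,*\}$ and $(a_1,a_2)\ne(0,0)$, players 1 and 2 have nonnegative payoffs. By (F2) they keep still with probability at least $c$. Within $Ck$ periods, player 3 has switched or $v_3\le2-L$. So with probability at least $c$ she switches in that time, and to a blank.
- At $(0,0,*)$, hold the profile for a bounded time until $v_1\le-3/2$, and let player 1 alone switch. This leads to the previous case.

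While blanks are played, players 1 and 2 keep still with probability at least $c$, again by (F2). Player 3 switches with probability $1-h$ in each period. So, for any prescribed non-blank action, she leaves the blanks for it within $K$ periods with probability at least $c/J$.

If $(a_1,a_2)=(0,0)$, prescribe $o$. Player 3 is then satisfied, and by (F2) play settles with probability at least $c$. If instead player $i\in\{1,2\}$ plays $1$, prescribe $p_i$ and hold it until $v_i\le-3/2$. With probability at least $c$, player $i$ then returns to $0$ while player 3 moves to a blank, which gives the former case. This proves the claim.

Applying the claim repeatedly gives $\Pr(Y>x)\le2e^{-cx/J^2}$, and (ii) follows.

*Step 5. If $\lambda\le k^{-3}$, condition (iii) holds with $m\le C$ and*
$$q\ge K^{-C}\exp\!\Big(-\frac{CJ\log(HK)}{K\lambda}\Big).$$

At $a^0$, boundedly many lifts suffice. From any other rest state, Step 1 and boundedly many lifts lead to $a^*$ with $s_1,s_2\in[H/2,2H]$ and $s_3\in[0,2HL]$.

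Let $\tau$ be the largest integer with $H(1-\lambda)^\tau\ge12E$. Then $H(1-\lambda)^\tau\le24E$ and $\tau\le\log(HK)/\lambda$. Let player 3 tremble to a blank and remain among the blanks for $\tau$ further periods. This has probability at least $c(1-J/K)^\tau$.

Whatever players 1 and 2 do meanwhile, their payoffs lie in $[0,3E]$. Hence $0\le v_{i,t}\le3E+2Hr^t$ and
$$(1-\lambda)s_{i,t}\le s_{i,t+1}\le(1-\lambda)s_{i,t}+\lambda v_{i,t}.$$
As $\lambda\le\rho/2$, summing gives
$$6E\le s_{i,\tau}\le3E+4H(1-\lambda)^\tau\le99E .$$
Also $r\le(1-\lambda)^2$, so $v_{i,\tau}\le4E$ for large $k$. Both gaps are therefore at least $2E$.

Player 3's valuation lies in $[-L,1-L]$, so for large $k$,
$$2\le L(1-\lambda)^\tau\le s_{3,\tau}+L\le1+3HL(1-\lambda)^\tau\le L .$$
Her gap is at least $1$ and her level is at most $0$.

The next profile is thus $a^0$ with probability at least $cE^2/K$. There player 3 is satisfied. The valuations of the others stay nonnegative, so by (F3) the switching probabilities of each sum to at most $99E/\lambda$. Each of these probabilities is at most $1/2$, so neither player ever moves with probability at least $e^{-400E/\lambda}$. Boundedly many lifts then give a central state. Multiplying these probabilities gives the bound.

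*Step 6. Proof of (b).*

Lemma 1 gives
$$1-\mu_\lambda(a^0)\le(1-q)^{\lfloor t/m\rfloor}+Cte^{-\alpha/\lambda},\qquad\alpha=c/(J^2k).$$
None of the constants depends on $C_0$. Take $C_0$ so large that $\alpha\ge8/k^2$ and $CJ\log(HK)/k^2\le\alpha/8$. For $\lambda\le k^{-3}$ we then have $\alpha/\lambda\ge8k$, and hence $q\ge e^{-\alpha/(4\lambda)}$. With $t=\lceil e^{\alpha/(2\lambda)}\rceil$, the right side is at most $Ce^{-\alpha/(2\lambda)}\le e^{-1/(k^2\lambda)}$. ∎

**Proof of Proposition 3** Take $D=\{0\}$, $N=4\beta$ and $H\ge\max\{4/\eta,\,4/\rho+2\}$. The pair is admissible and $T^*=\infty$. By Proposition 2(b), $\mu_\lambda(a^0)\to1$ in every variant.

Adding a constant to all of a player's payoffs does not affect play. The variants, with such constants added, contain a nonempty open set. In each of them, $\pi_i(a^0)-\min\pi_i$ is at most a fraction $4/H$ of player $i$'s range. ∎

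**Proof of Proposition 4** Fix $H=\lceil4/\rho+2\rceil$. The game $\Gamma$ can be built in polynomial time from a rational admissible pair. By Proposition 2, the limit of $\mu_\lambda(a^*)$ is $1$ if a representation exists and $0$ if not. It remains to encode hard problems in admissible pairs.

(a) Subset Sum asks whether some of the positive integers $w_0,\dots,w_{n-1}$ add up to $w$. It is NP-complete (Garey and Johnson, 1979). We use the usual device of placing separate equations at separate powers of a large radix.

Write $\beta=b_1/b_2$ in positive integers. Let $\ell=n+O(1)$ be the least integer with $\beta^\ell>2\sum_{j<n}\beta^j$. Put
$$G=b_1^nb_2^\ell,\qquad M=\Big\lceil4G\ell\beta^\ell\Big(w+\sum_jw_j\Big)\Big\rceil .$$
For each $j<n$ there are two digits of *type* $j$,
$$G\big(M^{n+1}+M^{j+1}+\xi w_j\beta^{-j}\big),\qquad\xi\in\{0,1\}.$$
Together with $0$ they form $D$. Let
$$N=G\Big(w+\sum_{j<n}(M^{n+1}+M^{j+1})\beta^j\Big).$$
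These numbers have polynomial length. Condition (A2) holds because the digits are nonnegative and $N\ge4\beta$. A solution of Subset Sum gives a representation with type $j$ in position $j$.

Conversely, suppose $|N-\sum_td_t\beta^t|<1$. Since $N+1<GM^{n+1}\beta^\ell$, nonzero digits occur only at positions $t<\ell$. Collecting terms, the difference is a polynomial in $M$ with integer coefficients of absolute value at most $M/4$. It is an integer, hence zero, which proves (A1). All its coefficients must then vanish.

The coefficient of $M^{j+1}$ shows that the sum of $\beta^t$ over positions of type $j$ equals $\beta^j$. So type $j$ occurs, and only at positions $t\le j$. By induction on $j$, it occurs exactly at position $j$. The constant coefficient now gives $\sum_j\xi_jw_j=w$.

(b) By padding, there is a fixed deterministic one-tape machine that never leaves the cells of its input and accepts a PSPACE-complete language (see Garey and Johnson, 1979, Section 7.4). We use the standard comparison of a computation with a shifted copy of itself, as in Endrullis et al. (2017).

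Write its configurations on a given input as words of a common length $n\ge2$, over a fixed alphabet of positive integers. The last letter, and only that letter, is an end marker. The initial configuration $X=X[0]\cdots X[n-1]$ uses a special end marker $\bar e$, at least eight times as large as every other letter.

A fixed nondeterministic finite automaton reading two tracks can check the following. The upper track has the form $X_0X_1\cdots X_j$, and the lower track has the form $X_1'\cdots X_j'\,0^{|X_j|}$. Each $X'_{i+1}$ is the successor of $X_i$, with the ordinary end marker, and $X_j$ is accepting.

Number its states by nonnegative integers below $Q$, with initial state $u_{\rm in}$. Let $0$ be the only final state. Its only transition is a loop reading $(0,0)$, and no other transition reads $0$ on the upper track.

To a transition from $u$ to $u'$ that reads $e$ above $f$, assign the digit
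$$2\big(Q(e-\beta^nf)+u-\beta u'\big).$$
The final loop gives the digit $0$. Let
$$N=2\Big(u_{\rm in}+Q\sum_{t<n}X[t]\beta^t\Big).$$

Take any finite sequence of transitions $(u_t,e_t,f_t,u_t')$, and extend it by the final loop. Put $f_{-n}\cdots f_{-1}=X$ and $u'_{-1}=u_{\rm in}$. Then
$$\sum_td_t\beta^t-N=2\sum_tc_t\beta^t,\qquad c_t=Q(e_t-f_{t-n})+u_t-u'_{t-1}.$$
The $c_t$ are integers bounded in absolute value by $B=Q(\bar e+1)$. Choose $\rho_0$ so that $\beta\ge2B+1$ for $\rho\ge\rho_0$. If $t$ is the largest index with $c_t\ne0$, the right side has absolute value at least $2\beta^t(1-B/(\beta-1))\ge1$.

A sum at distance less than $1$ from $N$ therefore has all $c_t=0$, which proves (A1). As $|u_t-u'_{t-1}|<Q$, all $c_t$ vanish exactly when $u_t=u'_{t-1}$ and $e_t=f_{t-n}$ for all $t$. This says that the transitions form an accepting path whose upper track is $X$ followed by its lower track. Equivalently, $X_0=X$ and $X_i=X_i'$ for all $i\ge1$. So a representation exists exactly when the machine accepts.

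For (A2), every digit satisfies
$$-d\le Q\bar e\beta^n/2\le(\beta-1)(N-4\beta),$$
because $f\le\bar e/8$ and $N\ge2Q\bar e\beta^{n-1}$. Finally, $|D|$ is bounded independently of the input, and hence so is the number of actions in $\Gamma$. ∎

**Proof of Proposition 5** Apply the last construction to a machine that runs through an $n$-bit counter and then accepts. Take $\rho_0$ large enough for both machines.

The games have a bounded number of actions, bounded $k$, and payoffs of $O(n)$ bits. Every representation lists the whole computation, so $2^n\le T^*<\infty$. Since $r\le1/2$, we have $r^{T^*}\le2^{-2^n}$. Both assertions now follow from Proposition 2. ∎

## References

Andrade, G. P., R. Frongillo and G. Piliouras (2022), "No-Regret Learning in Games is Turing Complete," arXiv:2202.11871.

Boker, U., T. A. Henzinger and J. Otop (2015), "The Target Discounted-Sum Problem," *Proceedings of LICS*.

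Chasparis, G. C., A. Arapostathis and J. S. Shamma (2013), "Aspiration Learning in Coordination Games," *SIAM Journal on Control and Optimization*, 51.

Cho, I.-K. and A. Matsui (2005), "Learning Aspiration in Repeated Games," *Journal of Economic Theory*, 124.

Ellison, G. (2000), "Basins of Attraction, Long-Run Stochastic Stability, and the Speed of Step-by-Step Evolution," *Review of Economic Studies*, 67.

Endrullis, J., J. Shallit and T. Smith (2017), "Undecidability and Finite Automata," arXiv:1702.01394.

Fabrikant, A. and C. H. Papadimitriou (2008), "The Complexity of Game Dynamics: BGP Oscillations, Sink Equilibria, and Beyond," *Proceedings of SODA*.

Garey, M. R. and D. S. Johnson (1979), *Computers and Intractability*, Freeman.

Hirota, D. (2026), "When Basin Probabilities Become Noncomputable in Replicator Dynamics," arXiv:2612.02944.

Hofbauer, J. and W. H. Sandholm (2011), "Survival of Dominated Strategies under Evolutionary Dynamics," *Theoretical Economics*, 6.

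Karandikar, R., D. Mookherjee, D. Ray and F. Vega-Redondo (1998), "Evolving Aspirations and Cooperation," *Journal of Economic Theory*, 80.

Pazgal, A. (1997), "Satisficing Leads to Cooperation in Mutual Interests Games," *International Journal of Game Theory*, 26.

Sarin, R. and H. C. Yi, "A Model of Satisficing Behaviour," working paper.

Young, H. P. (1993), "The Evolution of Conventions," *Econometrica*, 61.
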